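# How Closely Must a Time-Series Causal Model Fit? Feedback Memory and the Horizon Exponent at Finite Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time-series causal normalizing flow recovers interventional distributions when it matches the observational distribution exactly. We ask how far this requirement can be relaxed. We assume a known window causal graph, stationary mechanisms, no hidden confounding, and a binary treatment with uniform positivity. Other variables may be continuous, provided the true mechanisms have a finite *resolution* $q$, which generalizes alphabet size. For every graph in which a feedback cycle lies between treatment and outcome, and all large $q$, the excess log-loss that can be tolerated at a small fixed accuracy is $k^{-\Theta(q^{\mu})}$ as the horizon $k$ grows. The *feedback memory* $\mu$ is a weighted cycle-packing number of the graph, and the implied constants depend only on the graph and the positivity bound. For all other graphs, with training trajectories of length $k$, the tolerance does not shrink with $k$. On the dense benchmark graph with window $\tau\ge6$, a $q$-valued covariate and static treatment plans, the exponent is of order $q^\tau/\tau$. Redundant edges in the fitted model preserve our upper bound if they give the outcome no new ancestors under intervention, whereas one shortcut around the treatment can make the exponent exponential in $\tau$.

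## 1 INTRODUCTION

Generative models of longitudinal data are trained on observed trajectories and then simulated under treatment plans that few subjects followed. Yeom et al. [2026] develop this approach in the Time-Series Causal Normalizing Flow (TSCNF), which extends the model of Javaloy et al. [2023]. Their Theorem 1 supports interventional simulation when the observational distribution is matched exactly. Their Proposition 2 shows that redundant edges then leave the estimand unchanged.

Training only makes the excess log-loss small. The direct change-of-measure argument converts this loss into a $k$-step interventional guarantee at a cost exponential in $k$. Better bounds are known under assumptions on state density ratios [Xie et al., 2019, Uehara and Sun, 2021], mixing [Hu and Wager, 2021], or transition rank [Dann et al., 2021]. These results do not say what the causal graph itself guarantees, although the graph is the structural input that TSCNF receives.

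We answer this question for every window causal graph, up to constant factors in the exponent. What matters is how many values connected feedback cycles can keep in circulation upstream of the outcome. Long lags outside cycles add nothing to this number, and neither do edges into the treatment.

**Contributions** We work under causal stationarity, no hidden confounding, uniform positivity of a binary treatment, and finite resolution $q$. 1) We define the feedback memory $\mu$ and prove an upper bound of order $q^\mu$ on the horizon exponent, without assuming mixing or finite rank. 2) For large $q$ and small fixed accuracy, we prove a matching lower bound on every graph with a cycle between treatment and outcome. For $q$-valued data, this gives minimax sample complexity $k^{\Theta(q^\mu)}$. 3) We obtain bounds with absolute constants in the exponent for the dense benchmark graph of Yeom et al., and we show both harmless and harmful cases of redundant edges. Related work is discussed in Appendix A.

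## 2 PRELIMINARIES

There are $d$ real variables $X^1,\dots,X^d$, among them a treatment $A\in\{0,1\}$ and a distinct outcome $Y$. A *node* $(v,t)$ stands for $X^v_t$. We write TV for total variation distance and KL for Kullback–Leibler divergence. Cycles are simple and directed, and every vertex counts as its own ancestor.

**Causal Framework** A *window causal graph* $\mathcal G$ [Assaad et al., 2022] lists edges $X^u_{t-\ell}\to X^v_t$ with lags $0\le\ell\le\tau$. Its lag-zero edges are acyclic. A *model on* $\mathcal G$ gives each variable a time-invariant kernel $\kappa_v(\cdot\mid \mathrm{Pa})$, driven by independent noise. A kernel may ignore some of its parents.

All trajectories continue a given history at times $1-\tau,\dots,0$. We write $P$ for the observational law. For a plan $a\in\{0,1\}^k$, we write $P^a$ for the law under $do(A_{1:k}=a)$, given by the g-formula [Robins, 1986].

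From now on, paths, cycles and ancestors refer to the graph **with all edges into the treatment deleted**. Its *summary graph* has one vertex per variable, with each edge weighted by its lag. We say that $\mathcal G$ has *mediating feedback* if some cycle of the summary graph is reachable from $A$ and can reach $Y$.

## 3 PROBLEM SETUP

**Assumptions** Fix $\varepsilon\in(0,1/2]$ and an integer $q\ge2$. We place two conditions on the true model.

**Assumption 1** (Positivity)**.** *For every parent value, both treatments have probability at least $\varepsilon$.*

**Assumption 2** (Resolution $q$)**.** *The range of each variable is partitioned into at most $q$ Borel cells, the cells of $A$ being its two values. For every $v\ne A$ and every configuration $c$ of parent cells, there is a probability law $\nu_{v,c}$ with $\kappa_v(\cdot\mid x)\ge\frac12\nu_{v,c}$ for all $x\in c$.*

Every $q$-valued model satisfies Assumption 2. So does a model on $[0,1]$ whose conditional densities are $\Lambda$-Lipschitz in the continuous parents, in the sup norm, once $q\ge2\Lambda$. Sums of bounded functions of single parents plus Gaussian noise also have finite resolution. Unbounded linear mechanisms generally do not.

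**Target estimand** The target is the law of $Y_k$ under $P^a$. We consider two plan classes: *static* (constant) plans and *arbitrary* plans. The fitted model $\hat P$ is any model on $\mathcal G$ and need not satisfy either assumption. Define

$$D_T=\mathrm{KL}\big(P_{1:T}\,\|\,\hat P_{1:T}\big),\qquad \mathrm{Err}_k(a)=\mathrm{TV}\big(P^a(Y_k),\hat P^a(Y_k)\big).$$

Thus $D_T$ is the population excess log-loss on trajectories of length $T$. It is nondecreasing in $T$, with limit $D_\infty$.

## 4 FEEDBACK MEMORY AND THE HORIZON EXPONENT

### 4.1 FOLDING THE WINDOW GRAPH

A lone self-edge of lag $\tau$ produces $\tau$ interleaved chains that never interact. To count memory correctly, we must therefore keep track of phases.

Let $p$ be the least integer greater than $\tau$ that is divisible by the total lag of every summary cycle. Cut time into *blocks* of $p$ steps, one of which ends at $k$. The *folded graph* identifies $(v,t)$ with $(v,t+p)$. An edge has weight 1 if it crosses a block boundary and weight 0 otherwise. For static plans, we also delete the treatment vertices.

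A folded vertex is *relevant* if it is an ancestor of the vertex representing $(Y,k)$. The *core* is the subgraph induced by the ancestors of cycles of relevant vertices. Its *components* are its weakly connected components. A node is called relevant or core when its folded vertex is.

**Definition 1** (Feedback memory)**.** *The feedback memory $\mu$ is the largest total weight of a family of vertex-disjoint cycles within one component of the core. If the core is empty, $\mu=0$.*

Folding is unnecessary when every variable on a cycle has a lag-one self-edge. The same definition can then be applied directly to the summary graph (Remark 1). Table 1 gives examples.

| Graph | Static plans | Arbitrary plans |
|---|---|---|
| $A_t\to Y_t$ and $Y_{t-\tau}\to Y_t$ | $1$ | $1$ |
| The same with $Y_{t-1}\to Y_t$ added | $\tau$ | $\tau$ |
| Two parallel mediators from $A_t$ to $Y_t$, each with self-lags $1$ and $\tau$ | $\tau$ | $2\tau$ |
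| The same with $Y_{t-1}\to Y_t$ added | $2\tau+1$ | $2\tau+1$ |

Table 1: Feedback memory. In the third row, a time-varying plan connects two otherwise separate components.

### 4.2 THEORETICAL DISCUSSION

**Theorem 1** (Horizon exponent)**.** *Fix $\mathcal G$, $\varepsilon$ and a plan class, with feedback memory $\mu$. There are positive constants $c,C,q_0$ depending only on $\mathcal G$ and $\varepsilon$, and a threshold $k_0=k_0(\mathcal G,\varepsilon,q)$, such that the following hold.*

*(i) Without mediating feedback, Assumption 1 alone gives, for every $k$, plan and fitted model,*
$$\mathrm{Err}_k(a)^2\le\varepsilon^{-(d\tau+1)}D_k .$$

*(ii) Under Assumptions 1 and 2, for $k\ge k_0$, every plan in the class and every fitted model,*
$$\mathrm{Err}_k(a)\le \frac1k+k^{Cq^\mu}\sqrt{D_T},\qquad T=\lceil Cq^\mu\log k\rceil .$$

*(iii) With mediating feedback and $q\ge q_0$, there is $\delta=\delta(\mathcal G,q)>0$ with the following property. For every $k\ge k_0$, there are a history, a plan in the class, and two $q$-valued models with independent fair-coin treatments such that*
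$$D_\infty\le k^{-cq^\mu}\qquad\text{and}\qquad \mathrm{Err}_k(a)\ge\delta .$$
*For any prescribed finite $T$, the same holds with $D_T$ for two models of resolution $q$ whose non-treatment mechanisms are smooth, increasing diffeomorphisms of Gaussian noise.*

**Proof Sketch** For (ii), we shorten an interventional trajectory without changing its endpoint. Each core component regularly passes through one of $O(q^\mu)$ cell patterns. Erasing the stretches between repeated patterns leaves $O(q^\mu)$ short pieces, and the position of each piece costs a factor $k$. We then bring all components to the same logarithmic length and apply positivity. For (iii), the cycles store $\mu$ counters with coprime moduli. The models differ only after order $q^\mu$ rare events have occurred while the treatments obey a simple rule. The target plan allows $k$ steps for these events, whereas random treatments soon break the rule. Full proofs are in Appendices B.2 and B.3.

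With mediating feedback, exact matching can thus be relaxed to an excess loss of $k^{-\Theta(q^\mu)}$ and no further. The obstruction persists in randomized trials and for mechanisms of the kind that flows represent. By Jensen's inequality, (i) and (ii) also hold when the error and loss are averaged over histories.

**Corollary 1** (Sample complexity)**.** *In the setting of Theorem 1(iii), consider $q$-valued models satisfying Assumption 1. The minimax number of independent trajectories needed to estimate $P^a(Y_k)$ within TV distance $\delta/3$, with probability $2/3$, is $k^{\Theta(q^\mu)}$ for large $k$. This holds for any trajectory length of at least $\lceil Cq^\mu\log k\rceil$, including infinite length.*

## 5 EVALUATION ON SPECIFIC GRAPHS

Our evaluation is analytic. It concerns the dense benchmark graph and the redundant edges studied by Yeom et al. [2026]. Proofs are in Appendix B.5.

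### 5.1 THE DENSE BENCHMARK GRAPH

The graph has variables $X,A,Y$. The parents of $X_t$ are $X_{t-\tau:t-1}$ and $A_{t-\tau:t-1}$. The parents of $A_t$ are these and $X_t$. The parents of $Y_t$ are $X_{t-\tau:t}$ and $A_{t-\tau:t}$. Here $\mu=\tau$. Let

$$Z=\frac1\tau\sum_{i=1}^{\tau}q^{\gcd(i,\tau)}$$

be the number of $q$-ary words of length $\tau$ up to rotation.

**Theorem 2** (Dense windows)**.** *Consider this graph with static plans, Assumption 1, and $X$ taking $q\ge2$ values.*

*(a) There are $T$ and $C'$ depending only on $q,\tau,\varepsilon$ such that $\mathrm{Err}_k(a)^2\le C'k^{Z}D_T$ for all $k$ and all fitted models.*

*(b) Let $\tau\ge6$, let $L$ be an integer with $1\le L\le q^\tau/(32\tau)$, and let $k\ge20\tau L$. For some history there are two models, with binary $Y$ and fair-coin treatments, such that*
$$D_\infty\le3\,(20\tau L/k)^L\qquad\text{and}\qquad\mathrm{Err}_k(0,\dots,0)\ge0.45 .$$

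Since $Z\le2q^\tau/\tau$ for $\tau\ge6$, the exponent is $\Theta(q^\tau/\tau)$ with absolute constants. For a binary covariate and the window $\tau=30$ used by Yeom et al., the worst-case exponent lies between $10^6$ and $4\times10^7$.

### 5.2 REDUNDANT EDGES

Now let the true model be on $\mathcal G$ and the fitted model on a window causal graph $\mathcal G'\supseteq\mathcal G$ with the same variables and window. Fold both graphs with the block length of $\mathcal G$.

**Theorem 3** (Redundant edges)**.** *(a) If the two folded graphs have the same relevant vertices, Theorem 1(ii) holds with the feedback memory of $\mathcal G$, whatever that of $\mathcal G'$ may be.*

*(b) Let $\mathcal G$ consist of $X_t\to A_t\to Y_t$, the edge $Y_{t-1}\to Y_t$, and self-edges of $X$ at lags $1,\dots,\tau$, so that $\mu=1$. Let $\mathcal G'$ add only $X_t\to Y_t$. For $\tau\ge6$, $q\ge3$ and large $k$, there are a history, a true model and a fitted model, both $q$-valued with fair-coin treatments, such that*
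$$D_\infty=O\big(k^{-\lfloor (q-1)^\tau/(32\tau)\rfloor}\big)\qquad\text{and}\qquad\mathrm{Err}_k(0,\dots,0)\ge0.45 .$$

Yeom et al. note that stacked flow layers can create shortcuts from ancestors to descendants. Part (a) covers all shortcuts along paths that do not pass through the treatment. Part (b) shows that this restriction cannot simply be dropped. It concerns what a small loss certifies, and does not assert that a particular optimizer finds the bad model.

## 6 CONCLUSION

For stationary, unconfounded models with uniform positivity and finite resolution, mediating feedback decides whether the tolerable loss shrinks with the horizon. Feedback memory then gives the order of the exponent. These are worst-case results. In Theorem 1, the threshold $k_0$ can be very large and the accuracy $\delta$ very small. We have not determined the exact exponent, or its order for general graphs at an accuracy independent of $q$.

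# Supplementary Material

## A APPENDIX FOR PRELIMINARY

### A.1 EXTENDED RELATED WORKS

**Horizon dependence** Combination locks give exponential lower bounds when the state space grows with the horizon [Li et al., 2014]. Jajoo [2026] and Luo et al. [2026] obtain exponential bounds with hidden states and history-dependent logging. Our processes are stationary and fully observed, with a fixed graph and resolution. For factored models, Uehara and Sun [2021] give guarantees in terms of density ratios on parent sets. Our Proposition 1 derives an approximate form of such coverage from the graph.

The closest earlier result is that of Dann et al. [2021]. For policy search with transition rank $r$ and uniformly random exploration, they prove an upper bound with horizon factor $k^{4r}$. They also prove a lower bound with exponent $\Omega(r)$. We borrow their idea of progress at rate $1/k$ that a wrong action ends permanently. For a window process, however, the rank can far exceed $q^\mu$, and for continuous variables it can be infinite. Even on the dense graph, the rank bound gives an exponent of order $q^\tau$, against our $q^\tau/\tau$.

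**Combinatorial and probabilistic tools** Poljak [1989] and Gadouleau [2015] relate disjoint cycles to the ranks of matrix powers and of iterated deterministic networks. Lemma 2 adapts their cut argument to lags. Memory alone does not give a statistical lower bound, because separate cycles must also be made to count together. That step is the content of Appendix B.3. Splitting a kernel along a common component follows Nummelin [1978]. Loop erasure and counting with coprime moduli are classical. Lemma 4 combines the markers of Gilbert [1960] with the Gray code of Vajnovszki [2001].

## B APPENDIX FOR THEORETICAL RESULTS

We repeatedly use one consequence of Assumption 1. Fixing $n$ treatments removes $n$ factors, each at least $\varepsilon$, from the joint density. Hence

$$P(\,\cdot\mid do(\text{these } n\text{ treatments}))\le\varepsilon^{-n}P(\cdot).\tag{1}$$

### B.1 CYCLE PACKING

**Lemma 1.** *Suppose every family of vertex-disjoint cycles in a weighted digraph has total weight at most $\rho$. Then a multiset of cycles using each vertex at most $n$ times has total weight at most $n\rho$.*

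*Proof.* Add loops of weight zero until every vertex has in-degree and out-degree $n$ in the multiset. By König's theorem, the $n$-regular bipartite multigraph of tails and heads splits into $n$ perfect matchings. Without the added loops, each matching is a family of vertex-disjoint cycles. □

**Remark 1.** Suppose every variable on a cycle has a lag-one self-edge. All folded copies of such a variable are then strongly connected, so the folded core components are the full preimages of the summary core components. Disjoint summary cycles lift to disjoint folded cycles of the same total weight. Conversely, disjoint folded cycles of total weight $w$ project to closed walks of total lag $pw$ that use each variable at most $p$ times. By Lemma 1, the two packing numbers agree.

### B.2 PROOF OF THM. 1(i), THM. 1(ii) AND THM. 3(a)

*Proof of Thm. 1(i).* A path from a treatment node to $(Y,k)$ repeats no variable, so it spans at most $d\tau$ steps. In both models, the law of $Y_k$ is therefore unchanged if we fix only the treatments at times $t\ge k-d\tau$. Expand the KL divergence between these partially intervened laws by the chain rule. By (1), each term is at most $\varepsilon^{-(d\tau+1)}$ times the corresponding term of $D_k$. Pinsker's inequality finishes the proof. □

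For the rest of this subsection, $C_1,C_2,\dots$ depend only on $\mathcal G$ and $\varepsilon$. The meaning of "large $k$" may also depend on $q$, but not on the model, history or plan.

**Splitting the noise** Write $k=r+Jp$ with $p\le r<2p$. Block $j$ consists of the times in $(r+(j-1)p,\ r+jp]$, for $0\le j\le J$.

Let $\nu^*_{v,c}$ be $\nu_{v,c}$ conditioned on its most probable cell. Since $\nu_{v,c}\ge\nu^*_{v,c}/q$, there are probability laws $\nu'_{v,c}$ and a kernel $\kappa'_v$ with

$$\kappa_v(\cdot\mid x)=\tfrac1{2q}\,\nu^*_{v,c}+\big(\tfrac12-\tfrac1{2q}\big)\nu'_{v,c}+\tfrac12\,\kappa'_v(\cdot\mid x),\qquad x\in c.$$

Generate each non-treatment node from an independent selector of one of these three terms and an independent uniform variable. Call a block *coarse* if none of its selectors picks the third term, and *modal* if all pick the first. A block is coarse with probability $\gamma=2^{-(d-1)p}$ and modal with probability $(2q)^{-(d-1)p}$, independently across blocks.

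Fix a core component $K$. It contains all folded parents of its vertices. Let $S_j$ be the values of its nodes in block $j$, and call their cells the *pattern* of $S_j$. Then

$$S_j=F_K(S_{j-1},\xi_j),$$

where the *letter* $\xi_j$ collects the noise and treatment values of the nodes of $K$ in block $j$. A static treatment value is absorbed into $F_K$. For a coarse block, $S_j$ depends on $S_{j-1}$ only through its pattern. In a modal block, the cell of each non-treatment node is a fixed function of the cells of its parents.

**Lemma 2** (Few patterns)**.** *Let $N=(dp+1)^2$. After $N$ consecutive modal blocks, the pattern of $K$ lies in a fixed set of size at most $R=2^{pN}q^\mu$.*

*Proof.* Number these blocks $1,\dots,N$. Suppose there are $n$ vertex-disjoint paths of $K$-nodes from block 0 to block $N$. Each folds to a walk of weight $N$. This walk decomposes into a simple path and cycles, with the cycles carrying weight at least $N-dp$. Together the walks use each folded vertex at most $N+1$ times. Lemma 1 gives $n(N-dp)\le(N+1)\mu$. As $\mu\le dp$, this forces $n\le\mu$.

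By Menger's theorem, a set of at most $\mu$ nodes meets every path from block 0 to block $N$. Their cells and the at most $pN$ treatment values in blocks $1,\dots,N$ determine the final pattern. □

**A typical event** Define the constants

$$S=q^{dp},\qquad B=16(S+1)/\gamma,\qquad M=B!,\qquad m=SM+1,$$

and the lengths

$$H=\lceil\log^2k\rceil,\qquad \lambda_0=\lceil5\gamma^{-1}\log k\rceil,\qquad \lambda=2(R+1)\lambda_0,\qquad u=8\lambda/\gamma .$$

There are at most $S$ patterns, $M>N$, and $u\le C_1q^\mu\log k$. Call a positive multiple $i$ of $M$ an *anchor* if blocks $i-N,\dots,i$ are modal. Let $\mathcal E$ be the event that the following hold among the indices $1,\dots,J$.

- **(E1)** Any $H$ consecutive indices contain an anchor.
- **(E2)** Within any $H$ consecutive indices, any $m$ or fewer disjoint intervals free of coarse blocks have total length at most $\lambda_0$.
- **(E3)** At least $4\lambda$ of the blocks $1,\dots,u$ are coarse.

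Distinct multiples of $M$ are anchors independently, with a fixed positive probability. So (E1) fails with probability at most $ke^{-\Omega(\log^2k)}$. A union bound over endpoints shows that (E2) fails with probability at most $k(H+1)^{2m}e^{-\gamma\lambda_0}\le k^{-4+o(1)}$. By Chernoff's bound, (E3) fails with probability at most $e^{-\lambda}$. Thus $\Pr(\mathcal E^c)\le k^{-3}$ for large $k$.

**Lemma 3** (Shortening)**.** *Let $k$ be large and $u<j\le J$. Let $s\in(u-M,u]$ satisfy $s\equiv j\pmod M$. There is a deterministic family $\mathcal I$ of at most $k^{C_2q^\mu}$ subsets of $\{1,\dots,j\}$, each of size $s$, with the following property. On $\mathcal E$, for each component $K$ there is $I\in\mathcal I$ such that applying the letters $(\xi_i)_{i\in I}$ in order to $S_0$ gives $S_j$.*

*Proof.* The *entry pattern* of a letter is the pattern of the state to which it is applied. Suppose two coarse letters have the same entry pattern. We may delete the first of them and everything between them. Every remaining letter keeps its entry pattern and its output, and the last letter is never deleted.

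We organize such deletions by *loop erasure*. Suppose some indices of an interval are marked with labels from a set of size $n$. Go to the first marked index, and delete from it up to, but not including, the last index with the same label. Move to the next marked index after that one and repeat. At most $n+1$ intervals remain, and none has a marked index except possibly its first.

*Step 1.* In $(u,j]$, mark the anchors and label them by their entry patterns. By Lemma 2, loop erasure leaves at most $R+1$ intervals. By (E1), each has length at most $H$.

*Step 2.* In each of these intervals, mark the coarse indices $i$. Label them by their entry pattern together with $i\bmod M$. Loop erasure leaves at most $m$ subintervals. By (E2), their total length is at most $m+\lambda_0\le2\lambda_0$.

Now at most $\lambda$ letters remain after index $u$, and every deletion had length divisible by $M$. To reach length $s$, we must delete a further multiple of $M$ letters, fewer than $\lambda+M\le2\lambda$.

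*Step 3.* We show that exactly $M$ letters can be deleted from what remains of $[1,u]$, as long as at least $2\lambda$ coarse letters remain there. By (E3), repeating this operation reaches length $s$.

Divide those coarse letters into consecutive groups of $S+1$, obtaining at least $\lambda/(S+1)$ full groups. Each group repeats an entry pattern and so gives a deletable stretch. These stretches are disjoint, and their average length is at most $u(S+1)/\lambda=B/2$. At least half therefore have length at most $B$. For large $k$, some length $b\le B$ occurs at least $M$ times. Delete $M/b$ stretches of that length.

*Counting.* The retained set consists of a subset of $[1,u]$ and at most $R+1$ further pieces. Each piece is a union of at most $m$ intervals within $H$ consecutive indices. Let $\mathcal I$ contain all sets of size $s$ of this form. Then $|\mathcal I|\le2^u\big(k(H+1)^{2m}\big)^{R+1}\le k^{C_2q^\mu}$ for large $k$. □

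Let $\mathcal G'$ be as in Theorem 3(a), allowing $\mathcal G'=\mathcal G$. Write $\mathrm{Pa}'_{v,t}$ for the vector of $\mathcal G'$-parents of $(v,t)$. Put $N_0=dp+1$ and $T_*=(u+N_0+2)p$.

**Proposition 1** (Coverage)**.** *For large $k$ and every relevant node $(v,t)$ with $v\neq A$ and $1\le t\le k$, there is $1\le t'\le T_*$ such that every measurable $f$ with values in $[0,1]$ satisfies*
$$\mathbb E_{P^a}f(\mathrm{Pa}'_{v,t})\le k^{-3}+k^{C_3q^\mu}\,\mathbb E_Pf(\mathrm{Pa}'_{v,t'}).$$

*Proof.* For $t\le T_*$, take $t'=t$ and use (1). Otherwise, $t$ lies in a block $j+N_0$ with $j>u$.

The $\mathcal G'$-parents of $(v,t)$ are treatments or relevant nodes in blocks $j+N_0-1$ and $j+N_0$. Any $\mathcal G$-path from block $j$ to one of them has at least $dp$ edges, so it repeats a folded vertex. It therefore starts in the core or at a static treatment. Hence $\mathrm{Pa}'_{v,t}$ is a function of the core states in block $j$ and of the noise and treatments in the next $N_0$ blocks. By stationarity, this function does not depend on $j$.

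Fix a set $I_K\in\mathcal I$ for each component, and build a new run as follows.

- Keep everything through block 0.
- In blocks $1,\dots,s$, give component $K$ its letters indexed by $I_K$. Leave all other noise and treatments unchanged.
- In blocks $s+1,\dots,s+N_0$, use the noise and treatments of blocks $j+1,\dots,j+N_0$.

No noise variable is used twice. The new run therefore has law $P^b$ for a deterministic plan $b$.

Put $t'=t-(j-s)p$. On $\mathcal E$, Lemma 3 provides a choice of $(I_K)$ for which the new $\mathrm{Pa}'_{v,t'}$ equals the old $\mathrm{Pa}'_{v,t}$. Summing over all choices and applying (1) gives

$$\mathbb E_{P^a}f(\mathrm{Pa}'_{v,t})\le\Pr(\mathcal E^c)+|\mathcal I|^{dp}\,\varepsilon^{-T_*}\,\mathbb E_Pf(\mathrm{Pa}'_{v,t'}).\qquad\square$$

*Proof of Thm. 1(ii) and Thm. 3(a).* Let $f_v(x)=\mathrm{TV}(\kappa_v(\cdot\mid x),\hat\kappa_v(\cdot\mid x))$. Generate the relevant nodes of both intervened models in a topological order of $\mathcal G'$, coupling them maximally until they first disagree. This gives

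$$\mathrm{Err}_k(a)\le\sum_{(v,t)}\mathbb E_{P^a}f_v(\mathrm{Pa}'_{v,t}),$$

where the sum is over at most $dk$ relevant non-treatment nodes. For $t'\le T_*$, Pinsker's inequality, Jensen's inequality and the chain rule give $\mathbb E_Pf_v(\mathrm{Pa}'_{v,t'})\le\sqrt{D_{T_*}}$. By Proposition 1,

$$\mathrm{Err}_k(a)\le dk^{-2}+dk^{1+C_3q^\mu}\sqrt{D_{T_*}}.$$

Since $T_*\le C_4q^\mu\log k$, the claim follows for a suitable $C$ and large $k$. □

### B.3 PROOF OF THM. 1(iii)

For a node $x$, write $x+n$ for its shift by $n$ time steps. All graph choices below are made once, relative to time $k$.

**Lanes** Take a component $K$ and disjoint cycles in it of total weight $\mu$. Mediating feedback ensures $\mu\ge1$. Let $\tilde K$ be the set of all nodes, at all integer times, that fold into $K$. A folded cycle of weight $w$ unfolds into $w$ disjoint two-way infinite paths, each invariant under a shift by $wp$. We obtain $\mu$ disjoint *lanes*, each invariant under a common shift $g$ that is a multiple of $p$. Choose one node on each lane.

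Call a node *recurrent* if its variable lies on a summary cycle. For such a node $x$, there is a directed path from $x-p$ to $x$. If $x\in\tilde K$, this path stays in $\tilde K$. Since $K$ is weakly connected, it follows that $\tilde K$ is weakly connected. Also, every node of $\tilde K$ is an ancestor of a recurrent node of $\tilde K$.

**Sources** Take an undirected walk $u_0,\dots,u_h$ in $\tilde K$ that starts at a chosen lane node and visits all of them. Let $x_i\in\tilde K$ be a recurrent descendant of $u_i$, with $x_i=u_i$ when $u_i$ is recurrent. Put $s_0=u_0$. For $i\ge1$, let $s_i$ be the tail of the edge joining $u_{i-1}$ and $u_i$. Then $s_i$ is an ancestor of $x_i$, and $s_{i+1}$ is also an ancestor of $x_i$ when $i<h$. The source $s_0$ is not a treatment node.

Each $x_i$ is relevant and recurrent. After shifting all these nodes back by a large multiple of $g$, every $x_i$ is therefore an ancestor of $(Y,k)$. By mediating feedback, we can also choose a recurrent ancestor $z$ of $(Y,k)$ that has a treatment ancestor $s_*$.

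All chosen nodes have times in $[k-\Delta,k]$, where $\Delta$ depends only on $\mathcal G$. *Round $n$* is the copy of these nodes shifted by $ng$.

**The models** Treatments are independent fair coins. Every other variable is a tuple of *tracks*. One data track has $b$ values. The number and sizes of all other tracks depend only on $\mathcal G$, so we may take $b=\lfloor q/C_{\mathcal G}\rfloor$ for a large constant $C_{\mathcal G}$. For $q\ge q_0$, Bertrand's postulate gives distinct primes $m_j\in(b/2^j,b/2^{j-1}]$, $j=1,\dots,\mu$. Put

$$L=\prod_{j=1}^\mu m_j-1 .$$

Then $L-1\ge cq^\mu$ for a suitable $c>0$, once $q_0$ is large enough. The tracks implement the following devices.

1. *Clocks.* Each variable on a cycle stores $(t-k)\bmod g$, computed from its predecessor on a cycle. It can thus act periodically with a time-invariant mechanism.
2. *Wires.* A signal of bounded size is sent along a directed path by giving each step its own track, which copies the preceding one at all times.
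3. *Ticks.* Each non-treatment source $s_i$ has its own track of independent Bernoulli$(1/k)$ bits. Its tick in round $n$ is the bit at $s_i+ng$. For a treatment source, the tick is the treatment value.
4. *Counters.* The data track is copied along each lane. In each round, the chosen node $x_i$ of lane $j$ adds the tick of $s_i$, modulo $m_j$. The lanes are disjoint, so one data track suffices.
5. *Monitors.* For $i<h$, a monitor at $x_i$ stores the difference between the cumulative tick counts of $s_i$ and $s_{i+1}$. It fails permanently if the difference leaves $\{-1,0,1\}$. A wire from $x_i-g$ to $x_i$ carries its state between rounds.
6. *Guard.* A device at $z$, with state carried in the same way, reads the treatment at $s_*$ in each round. It fails permanently on reading 1 in two consecutive rounds.

A counter *approves* when it holds $-1$. A monitor approves when it has not failed and holds 0. The guard approves when it has not failed. Approval bits are zero at all times other than the device's own rounds. They are wired to $Y$ along paths from round 0 to $(Y,k)$. We say that $Y_t$ *fires* if all approval bits arriving at time $t$ equal 1.

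Finally, $Y$ has an output track that no mechanism reads. In $P$ it is always 0. In $\hat P$ it is a fair coin when $Y_t$ fires and 0 otherwise. The history has correct clocks, zero treatments, and all other tracks zero, with no device failed.

**The loss is small** Suppose $Y_t$ fires. Then $t=k+ng$ for some $n$, and all devices approve in round $n$. The monitors force all sources to have the same tick count. The counters force this count to be $-1$ modulo every $m_j$, so it is at least $L$. In particular, the tick track of $s_0$ has at least $L$ ones in times $1,\dots,t$.

Independently of that track, the guard has read at least $(t-\Delta)/g-1$ fair bits without two consecutive ones. By the chain rule,

$$D_\infty=\log2\sum_{t\ge1}P(Y_t\text{ fires})\le O(1)\sum_{t\ge1}\binom tL k^{-L}\Big(\frac34\Big)^{t/(2g)}=O(k^{-L}),$$

with a constant independent of $k$. For large $k$, this is strictly less than $k^{-cq^\mu}$.

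**The error is large** Let $J'=\lfloor(k-\Delta-1)/g\rfloor$. Split rounds $-J',\dots,-1$ into $L$ consecutive segments of nearly equal length.

For static plans there are no treatment sources, and we take $a\equiv0$. For arbitrary plans, choose the middle round $n$ of each segment and set $a_t=1$ on $(k+(n-1)g,\ k+ng]$. Set $a_t=0$ elsewhere. Each treatment source, and the guard, then reads exactly one 1 per segment, within $\Delta/g$ rounds of its middle. In either case the guard never fails, for large $k$.

Consider the event that every non-treatment source ticks exactly once per segment and in no other round $n\le0$. Its probability is at least

$$\Big[\big(\lfloor J'/L\rfloor/k\big)^L(1-1/k)^k\Big]^{h+1}.$$

This tends to a positive limit depending only on $\mathcal G$ and $q$. Call the limit $4\delta$. On this event no monitor fails, every count ends at $L$, and $Y_k$ fires. Hence $\mathrm{Err}_k(a)>\delta$ for large $k$.

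**Smooth mechanisms** Label the values of a non-treatment variable by consecutive integers. Map a real number $x$ to a random label, using smooth weights with the following properties. The nearest label has weight 1 when $x$ is within $1/4$ of it or beyond the extreme labels. In each remaining gap, weight passes monotonically between the two adjacent labels.

To generate a non-treatment node, draw such labels independently for its non-treatment parents, apply the discrete mechanism, and add $\mathcal N(0,\sigma^2)$ noise. The conditional density is smooth and positive. Its quantile transform is therefore a smooth mechanism that is an increasing diffeomorphism of Gaussian noise.

Let $n_0=d(\tau+1)$ bound the number of parents. Cut each gap into $2n_0$ intervals on which the weights vary by at most $1/(2n_0)$. Within any configuration of the resulting cells, the parent-label laws share mass at least $(1-1/(2n_0))^{n_0}\ge1/2$. This multiplies the resolution by at most $2n_0+1$, which we absorb into $C_{\mathcal G}$.

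By convexity and data processing, $D_T$ is at most $\log2$ times the expected number of firings through time $T$. As $\sigma\to0$, all added noises through time $\max(T,k)$ are below $1/4$ in absolute value with probability tending to 1. On that event the labels follow the discrete models. Both strict inequalities above therefore persist for small $\sigma$. □

### B.4 PROOF OF COR. 1

For the lower bound, take the two models of Theorem 1(iii). If $n\le k^{cq^\mu}/8$, Pinsker's inequality bounds the TV distance between their $n$-trajectory laws by $1/4$. An estimate within $\delta/3$ identifies the model, so any estimator fails with probability at least $3/8$ under one of them.

For the upper bound, use the first $T$ steps, with $T$ as in Theorem 1(ii). Fix a variable $v$ and a parent value $x$ that occurs in a trajectory with probability $\pi>0$. From each trajectory containing $x$, record the value of $v$ at its first occurrence. This gives $n'\sim\mathrm{Bin}(n,\pi)$ independent draws from $\kappa_v(\cdot\mid x)$. Estimate this law by adding one to each count and normalizing.

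We use $\mathrm{KL}\le\chi^2$ and $\mathbb E[1/(1+\mathrm{Bin}(n,\pi))]\le1/((n+1)\pi)$. Conditionally on $n'$, these bound the expected KL error by $q/(n'+1)$. Unconditionally, it is at most $q/((n+1)\pi)$. This parent value has weight at most $T\pi$ in $D_T$, so $\mathbb ED_T=O_{\mathcal G,q}(T/n)$. Theorem 1(ii) and Markov's inequality show that $n=\lceil k^{2Cq^\mu+1}\rceil$ suffices for large $k$. □

### B.5 PROOF OF THM. 2 AND THM. 3(b)

The *de Bruijn graph* has the $q$-ary words of length $\tau$ as vertices. Its edges drop the first symbol and append a new one.

**Theorem 4** (Mykkeltveit 1972; Champarnaud et al. 2004)**.** *Some set $W$ of $Z$ words meets every cycle of the de Bruijn graph.*

*Proof of Thm. 2(a).* Let $V_t=X_{t-\tau+1:t}$. Under a static plan, $V_t=F(V_{t-1},\xi_t)$ for $t>\tau$, with a fixed map $F$ and independent, identically distributed noise $\xi_t$.

Fix $t>\tau$. Mark $i\in(\tau,t]$ if $V_{i-1}\in W$, and label it by $V_{i-1}$. Any $q^\tau+1$ consecutive indices contain a mark. Loop erasure, as in Lemma 3, preserves $(V_{t-1},X_t)$ and leaves at most $Z+1$ intervals, each of length at most $q^\tau+1$. The first, possibly empty, starts at $\tau+1$, and the last ends at $t$. There are thus $O_{q,\tau}(k^{Z-1})$ possible retained sets.

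Put $T=\tau+(Z+1)(q^\tau+1)$. Each fixed retained set defines a run of length at most $T$ under the same static plan. By (1), for $v\in\{X,Y\}$ and $f\ge0$,

$$\mathbb E_{P^a}f(\mathrm{Pa}_{v,t})\le O_{q,\tau,\varepsilon}(k^{Z-1})\sum_{t'\le T}\mathbb E_Pf(\mathrm{Pa}_{v,t'}).$$

For $t\le\tau$, this follows directly from (1). Take $f(x)=\mathrm{KL}(\kappa_v(\cdot\mid x)\|\hat\kappa_v(\cdot\mid x))$, sum over $v$ and $t\le k$, and apply Pinsker's inequality. □

**Lemma 4.** *For $q\ge2$ and $\tau\ge6$, there is a list of more than $q^\tau/(32\tau)$ nonconstant $q$-ary words of length $\tau$ such that no two are rotations of each other and consecutive words differ in one position.*

*Proof.* Divide the alphabet into classes 0 and 1, with class 0 of relative size $\alpha=\lfloor q/2\rfloor/q\in[1/3,1/2]$. Let $r$ be least with $\alpha^r\le1/(2\tau)$. Then $r\le\lceil\log_2(2\tau)\rceil\le\tau-2$.

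Use all words whose class sequence is $0^r1w1$, where $w$ contains no $0^r$. The marker $0^r$ occurs exactly once cyclically, so no two of these words are rotations of each other. Their proportion among all words is at least

$$\alpha^r(1-\alpha)^2(1-\tau\alpha^r)>\frac{\alpha(1-\alpha)^2}{4\tau}\ge\frac1{32\tau}.$$

To order the sequences $w$, let $F_0$ contain only the empty word. For $n\geq1$, form $F_n$ by concatenating the lists $0^{j-1}1\cdot\mathrm{reverse}(F_{n-j})$ for $j=1,\dots,\min(r,n)$, and appending $0^n$ if $n<r$. This lists the binary words of length $n$ that avoid $0^r$. The words at the junction of lists $j$ and $j+1$ are $0^{j-1}11y$ and $0^{j-1}01y$, where $y$ is the last word of $F_{n-j-1}$. An appended $0^n$ follows $0^{n-1}1$. By induction, consecutive words differ in one position.

The words with a given class sequence form a product set. A reflected Gray code traverses it one symbol at a time from any starting word. Traverse these sets in the order $F_{\tau-r-2}$, changing one symbol to pass from each to the next. □

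*Proof of Thm. 2(b).* Take consecutive words $w_0,\dots,w_L$ from Lemma 4 and put $\eta=20\tau L/k$. The history has $V_0=w_0$ and zero treatments.

Define a *register rule* by $X_t=X_{t-\tau}$, with one exception. Suppose $i<L$ and $V_{t-1}$ is the rotation of $w_i$ that begins at the position where $w_i$ and $w_{i+1}$ differ. Then, with probability $\eta$, let $X_t$ be the symbol of $w_{i+1}$ in that position. This *jump* makes $V_t$ a rotation of $w_{i+1}$. A jump is offered once every $\tau$ steps, so the expected time for all $L$ jumps is at most $\tau L/\eta=k/20$. They are completed before time $k$ with probability at least $0.95$.

In both models, $X_t$ follows the register rule if $A_{t-\tau:t-1}$ is all zero, and $X_t=0$ otherwise. Say that $Y_t$ fires if those treatments are all zero and $V_t$ is a rotation of $w_L$. In $P$, let $Y\equiv0$. In $\hat P$, let $Y_t$ be a fair coin when it fires and 0 otherwise. Then $\mathrm{Err}_k(0,\dots,0)\ge0.95/2$.

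One treatment equal to 1 blocks firing for $\tau$ steps and drives the window to the zero word, where it stays. Firing at time $t$ therefore requires $A_1=\dots=A_{t-1}=0$ and $L$ jumps. Hence

$$D_\infty\le\log2\sum_{t\ge1}\binom tL\eta^L2^{-(t-1)}=(4\log2)\,\eta^L<3\eta^L.\qquad\square$$

*Proof of Thm. 3(b).* Use the register rule on $q-1$ symbols, with $L=\lfloor(q-1)^\tau/(32\tau)\rfloor$ and $\eta=20\tau L/k$, regardless of treatment. Once the window is a rotation of $w_L$, let $X$ take an extra symbol $\star$ from the next step onward.

In $P$, let $Y_0=0$, and let $Y_t=1$ if $Y_{t-1}=1$ or $A_t=1$, with $Y_t=0$ otherwise. This is a model on $\mathcal G$. The fitted model differs only when $X_t=\star$ and this rule would give 0. In that case it draws $Y_t$ uniformly from $\{0,2\}$.

Under the zero plan, $X_k=\star$ with probability at least $0.95$, so the error is at least $0.45$. Observationally, the two kernels differ at time $t$ only after $L$ jumps with $A_1=\dots=A_t=0$. Therefore

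$$D_\infty\le\log2\sum_{t\ge1}\binom tL\eta^L2^{-t}=(2\log 2)\,\eta^L=O(k^{-L}).\qquad\square$$
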